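# EXACT SCALING LAWS WHEN THE μ-KŁ INEQUALITY IS NEARLY TIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The μ-Kurdyka–Łojasiewicz condition bounds the gradient norm below by μ times the loss gap. It leads to the batch rule $B\propto T^{2/3}$ and a loss gap of order $T^{-1/3}$ after $T$ tokens. The evidence offered for it is a linear fit of gradient norm against loss, and such a fit also bounds the gradient from above. We ask what the scaling law becomes when the gradient norm lies between $\mu$ and $M\mu$ times the loss gap, and we answer for every $M>1$. The optimal loss gap for zero-respecting stochastic first-order methods is $T^{-A(M)/3+o(1)}$, with $A(M)$ in closed form. There is a phase transition at $M=2/\sqrt3$. Above it $A(M)=1$. Below it $A(M)>1$, and $\log A(M)\sim\pi/\sqrt{8(M-1)}$ as $M\downarrow1$. SGD with momentum attains the optimal exponent after one linear extrapolation of its weights. The critical batch exponent remains $2/3$ for every $M$.

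## 1 INTRODUCTION

We determine how the optimal loss exponent depends on the tightness of the μ-Kurdyka–Łojasiewicz (μ-KŁ) inequality. A loss $f$ with infimum $f^\star$ is trained for $K$ steps on batches of $B$ tokens, so the budget is $T=KB$. We want to know how fast the gap $\Delta(x)=f(x)-f^\star$ can decay with $T$.

Under $\|\nabla f\|\ge\mu\Delta$, Anonymous (2026) derive the batch–sequence–token (BST) rule for SGD with momentum (`SGDM`) and `AdamW`. It takes $B\propto T^{2/3}$, holds the learning rate and momentum fixed, and gives a gap of order $T^{-1/3}$. They also prove a matching lower bound. To justify the assumption, they cite the finding of Islamov et al. (2026) that gradient norm is close to a linear function of training loss.

The theory uses only half of this finding. A good linear fit suggests

$$\mu\Delta(x)\le\|\nabla f(x)\|\le M\mu\Delta(x)$$

with $M$ close to 1. The hard instance behind the $T^{-1/3}$ lower bound satisfies this for no finite $M$. *Does the scaling law survive when the evidence for its assumption is taken at face value?*

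The batch rule always survives, but the loss exponent survives only when the fit is loose enough. Write $M=\sec\vartheta$ with $\vartheta\in(0,\pi/2)$, and define

$$A(M)=\begin{cases}4\sin^2\vartheta\;\exp\!\big((\tfrac\pi2-3\vartheta)\cot\vartheta\big), & 1<M\le 2/\sqrt3,\\[2pt] 1, & M\ge2/\sqrt3.\end{cases}\tag{1}$$

This function is continuous, and it is strictly decreasing on $(1,2/\sqrt3]$. We show that the optimal loss exponent is $A(M)/3$ (Table 1). The argument has four parts.

1. **Extrapolation inequality.** A checkpoint that has lowered $\log\Delta$ by $h$, after moving at most $h/\mu$, determines a point that lowers it by $A(M)h$. No further gradients are needed (Theorem 1).
2. **Convergence analysis.** `SGDM` under the BST rule produces such a checkpoint, up to lower-order terms (Theorem 2).
3. **Lower bounds.** No zero-respecting method has a better exponent (Theorem 3). The proof combines a logarithmic spiral with a zero-chain whose gradient norm is almost constant (Theorem 4).
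4. **Scaling rule.** With $B=T^b$, the optimal exponent is $A(M)\min\{1/3,1-b\}$ (Corollary 1).

Table 1: The optimal loss exponent for several values of $M$.

| $M$ | 1.02 | 1.05 | 1.10 | $\ge2/\sqrt3\approx1.155$ |
|---|---|---|---|---|
| $A(M)/3$ | 6.64 | 0.92 | 0.43 | $1/3$ |

## 2 RELATED WORKS

**Scaling Rules from Convergence Bounds.** The BST rule is due to Islamov et al. (2026) for conditional gradient methods and to Anonymous (2026) for `SGDM` and `AdamW`. Fatkhullin et al. (2022) obtained the $\varepsilon^{-3}$ complexity for SGD. We start from the Lyapunov function of Anonymous (2026) and use it pathwise, which controls the length of the trajectory with the sharp leading constant.

**Gradient Domination and Lower Bounds.** Anonymous (2026) and Masiha et al. (2026) show that $T^{-1/3}$ is optimal under the one-sided condition. Their hard instances attain their minima, which the two-sided condition forbids. Theorem 3 therefore strengthens the zero-respecting lower bound, at the level of exponents, even when $A(M)=1$. We take zero-chains and the masking oracle from Carmon et al. (2020) and Arjevani et al. (2023). Upper counterparts of the Polyak–Łojasiewicz inequality appear in Guille-Escuret et al. (2021).

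**Weight Extrapolation.** Extrapolating through checkpoints has been used in alignment (Zheng et al., 2024), reinforcement learning (Wang et al., 2026), and pre-training (Zhou et al., 2026). For smooth convex problems, the known worst-case gain of a final extrapolation is of lower order (Luner & Grimmer, 2024; see also arXiv:2612.21818). In our setting it changes the exponent.

**Spirals.** Bounded distortion limits rotation per logarithmic scale (John, 1961), and logarithmic spirals are extremal for planar bi-Lipschitz maps (Gutlyanskiĭ & Martio, 2001). We borrow this idea, along with the slow radial twist, but use no theorem from these works.

## 3 PROBLEM FORMULATION, NOTATION, AND ASSUMPTIONS

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. Training starts at $x_0=0\in\mathbb R^d$, where the gap is $\Delta_0>0$. The constants $L,\mu,M,\sigma_\star,\Delta_0$ stay fixed as the budget grows, and $d$ is unrestricted.

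**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^d$, and $f^\star>-\infty$.*

**Assumption 2.** *Whenever $\Delta(x)\le2\Delta_0$, we have $\mu\Delta(x)\le\|\nabla f(x)\|\le M\mu\Delta(x)$.*

**Assumption 3.** *Conditionally on the past, an oracle call at $x$ returns a vector with mean $\nabla f(x)$ and variance at most $\sigma_\star^2/B$, where $\sigma_\star>0$.*

For example, Assumption 2 holds for the exponential loss of a linear classifier on separable data. There $\mu$ is the margin and $M\mu$ is the largest feature norm.

### 3.1 Scaling Problem

A possibly randomized method is *zero-respecting* if its queries and output are supported on coordinates that appeared in earlier oracle answers. This class contains `SGDM`, `AdamW`, and their extrapolations.

**Definition 3.1** (Loss exponent)**.** *For $0\le b<1$, let $B=\lceil T^b\rceil$ and $K=\lfloor T/B\rfloor$. The exponent $a^\star(M,b)$ is the supremum of all $a$ for which some zero-respecting method with $K$ calls has $\mathbb P(\Delta(\widehat x)>T^{-a})\to0$, uniformly over all instances satisfying Assumptions 1–3.*

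### 3.2 Main Challenges

**Descending without gradients.** A BST run reaches a depth of about $\frac13\log T$, where depth means $\log(\Delta_0/\Delta)$. The gradient flow continues beyond this point unobserved, but Assumption 2 limits how it can bend. The worst flow turns by $2\vartheta$ at once and later follows a logarithmic spiral. Descent is guaranteed in directions within $\pi/2-\vartheta$ of the flow. Going straight on therefore helps when $3\vartheta<\pi/2$, which explains the threshold in (1).

**Hiding the turn.** A matching lower bound must conceal the direction of the turn for about $T^{1/3}$ steps. Standard zero-chains cannot do this under Assumption 2, because their gradient norms vary by a factor that grows with their length.

## 4 CONVERGENCE ANALYSIS AND EXTRAPOLATION RULE

### 4.1 Extrapolation from Two Checkpoints

For $1<M\le2/\sqrt3$, let $D(M)=A(M)\cos^2\vartheta/\sin\vartheta$.

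**Theorem 1.** *Let Assumptions 1 and 2 hold with $1<M\le2/\sqrt3$. Suppose that $\Delta(x)\le e^{-h}\Delta_0$ and $\mu\|x-x_0\|\le h$ for some $h>0$. Then*

$$\widehat x=x_0+\frac{D(M)\,h}{\mu}\,\frac{x-x_0}{\|x-x_0\|}\qquad\text{satisfies}\qquad\Delta(\widehat x)\le e^{-A(M)h}\Delta_0.\tag{2}$$

Appendix A contains the proof. The theorem does not depend on how $x$ was found. Assumption 2 remains true with $(\mu/\lambda,\lambda M)$ in place of $(\mu,M)$ for any $\lambda\ge1$. Hence a checkpoint that has moved $\lambda h/\mu$ still gains the factor $A(\lambda M)$, provided $\lambda M\le2/\sqrt3$.

### 4.2 Convergence Analysis of SGD with Momentum

`SGDM` starts from $m_{-1}=0$ and iterates $m_k=(1-\alpha)m_{k-1}+\alpha g_k$ and $x_{k+1}=x_k-\eta m_k$.

**Theorem 2.** *Let Assumptions 1–3 hold with $M>1$. Fix $\alpha\in(0,1]$, and run $K$ steps of `SGDM` with*

$$B\ge K^2,\qquad\eta=\frac1{L\ell},\qquad\ell=\log K.$$

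*If $M\ge2/\sqrt3$, output $\widehat x=x_K$. Otherwise apply (2) to $x_K$ with constants $(\mu/\lambda,\lambda M)$, where $\lambda=1+\ell^{-1/3}$ and $h=\ell-3\log\ell$. Then, with probability $1-O(\ell^{-3})$,*

$$\Delta(\widehat x)\le K^{-A(M)+o(1)}.$$

The proof is in Appendix B. Up to the logarithm in $\eta$, the choice $B=K^2$ is the BST rule. We do not assume that the iterates stay in the low-loss set, since this follows from the proof.

## 5 LOWER BOUNDS UNDER THE TWO-SIDED CONDITION

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $M>1$, $L\ge C_0\mu^2\Delta_0$, and $a>A(M)$. Put $\bar K=\min\{K,(KB)^{1/3}\}$. For large $\bar K$, there is an instance satisfying Assumptions 1–3 on which every zero-respecting method with $K$ calls has $\Delta(\widehat x)>\bar K^{-a}$ with probability $1-o(1)$.*

The condition on $L$ is necessary up to the constant, because $\mu^2\Delta_0^2\le\|\nabla f(x_0)\|^2\le2L\Delta_0$. The proof, in Appendix D, uses the following construction from Appendix C.

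**Definition 5.1.** *A smooth $H:\mathbb R^d\to\mathbb R$ is an* $n$-chain *if there are coordinate subspaces $\{0\}=S_0\subseteq\dots\subseteq S_n=\mathbb R^d$ such that $|H(y)|\le1$ and $\nabla H(y)\in S_{t+1}$ whenever $t<n$ and $y\in S_t$.*

**Theorem 4.** *For every $\delta\in(0,1)$ and all large $n$, there is an $n$-chain $H$ such that*

$$\big|\|\nabla H\|^2-1\big|\le\delta\quad\text{and}\quad\|\nabla^2H\|\le n^{1+\delta}$$

*everywhere, and $\nabla^2H=0$ wherever $|H|>1$.*

The upper and lower bounds together give the scaling law.

**Corollary 1.** *If $M>1$ and $L\ge C_0\mu^2\Delta_0$, then*

$$a^\star(M,b)=A(M)\min\{\tfrac13,\,1-b\}.$$

*Proof.* Theorem 3 gives "$\le$". For $b\ge2/3$, Theorem 2 gives "$\ge$". For $b<2/3$, average repeated calls at each point to simulate $K'\asymp T^{1/3}$ steps with batch size at least $K'^2$, and then apply Theorem 2. ∎

## 6 CONCLUSION AND FUTURE WORK

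When the μ-KŁ inequality is tight to within a factor $M>1$, the largest batch exponent that loses nothing is always $2/3$. The loss exponent $1/3$ is optimal exactly when $M\ge2/\sqrt3$. For a tighter fit, one extrapolation improves it by the best possible factor.

These results are asymptotic, and we report no experiments. Assumption 2 concerns a whole sublevel set in the Euclidean norm, whereas the measurements of Islamov et al. (2026) follow a trajectory and use a dual norm. Theorem 1 offers a way to test the stronger assumption, since one loss evaluation at $\widehat x$ can refute it. We have not treated other norms, or lower bounds beyond the zero-respecting class.

# Appendix

## A ANALYSIS OF THE EXTRAPOLATION STEP

Here $0<\vartheta\le\pi/6$. Put

$$\phi^\star=\tfrac\pi2-2\vartheta,\qquad S=2e^{(\phi^\star-\vartheta)\cot\vartheta}\ge2,\qquad r^\star=S\cos\vartheta.\tag{3}$$

Then $A(M)=S(1-\cos2\vartheta)$ and $D(M)=r^\star\sin2\vartheta$.

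### A.1 Auxiliary Lemma

**Lemma 1.** *Let $\gamma:[1,S]\to\mathbb R^d$ be 1-Lipschitz, with $\|\gamma(1)\|\le1$ and $\|\gamma(s)\|\ge s\cos\vartheta$ for all $s$. Then $y=D(M)\gamma(1)/\|\gamma(1)\|$ satisfies $\|\gamma(S)-y\|\le r^\star\cos2\vartheta$.*

*Proof.* Let $r(s)=\|\gamma(s)\|$, and let $\phi(s)\in[0,\pi]$ be the angle between $\gamma(s)$ and $\gamma(1)$. Both are Lipschitz, and $\dot r^2+r^2\dot\phi^2\le1$ almost everywhere. For $\Psi=\log r+\phi\tan\vartheta$, Cauchy–Schwarz gives

$$\dot\Psi\le\frac{\sec\vartheta}{r}\le\frac{1+\tan^2\vartheta}{s}.\tag{4}$$

We first bound $\Psi(2)$. Write $r_1=r(1)\le1$ and $r_2=r(2)\ge\sqrt3$. Since $\|\gamma(2)-\gamma(1)\|\le1$,

$$2r_1r_2\cos\phi(2)\ge r_2^2+r_1^2-1=r_1r_2^2+(1-r_1)(r_2^2-1-r_1)\ge r_1r_2^2.$$

Thus $r_2\le2\cos\phi(2)$. The concave function $\log(2\cos\phi)+\phi\tan\vartheta$ is largest at $\phi=\vartheta$, so $\Psi(2)\le\log(2\cos\vartheta)+\vartheta\tan\vartheta$. Integrating (4) over $[2,S]$ and using (3),

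$$\Psi(S)\le\log r^\star+\phi^\star\tan\vartheta.$$

Since $r^\star\le r(S)\le S$, we can write $r(S)=r^\star e^t$ with $0\le t\le\log\sec\vartheta$. The last display then says that $\phi(S)\le\phi^\star-t\cot\vartheta$. Therefore $\|\gamma(S)-y\|^2\le(r^\star)^2Q(t)$, where

$$Q(t)=e^{2t}-2e^t\sin2\vartheta\,\cos(\phi^\star-t\cot\vartheta)+\sin^22\vartheta.$$

We have $Q(0)=\cos^22\vartheta$ and

$$Q'(t)=2e^t\big[e^t-2\cos\vartheta\cos(\vartheta+t\cot\vartheta)\big].$$

Convexity of the tangent gives $\log\sec\vartheta\le\frac\vartheta2\tan\vartheta$. So on the range of $t$ we have $\vartheta+t\cot\vartheta\le\pi/4$, and the bracket is at most $2/\sqrt3-\sqrt{3/2}<0$. Hence $Q(t)\le Q(0)$. ∎

### A.2 Proof of Theorem 1

Wherever $0<\Delta\le2\Delta_0$, we have $\mu\le\|\nabla\log\Delta\|\le M\mu$. So $\log\Delta$ cannot tend to $-\infty$ along a segment, and $\Delta>0$ everywhere. Define

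$$w(z)=\frac1h\max\Big\{0,\ \log\frac{\Delta_0}{\Delta(x_0+hz/\mu)}\Big\}.$$

This function is $M$-Lipschitz on $\mathbb R^d$ and vanishes at 0. On $\{w>0\}$, its gradient is locally Lipschitz and has norm at least 1.

Let $\dot\gamma=\nabla w(\gamma)/\|\nabla w(\gamma)\|$ with $\gamma(1)=\mu(x-x_0)/h$. The curve has unit speed and stays in $\{w\ge1\}$, so it exists for all $s\ge1$. It satisfies $w(\gamma(s))\ge s$, and hence $\|\gamma(s)\|\ge s/M$. Lemma 1 now gives

$$w(y)\ge S-Mr^\star\cos2\vartheta=A(M).$$

Since $\widehat x=x_0+hy/\mu$, this is (2). ∎

## B CONVERGENCE ANALYSIS OF SGD WITH MOMENTUM

Implied constants in this appendix depend only on $L,\mu,M,\sigma_\star,\Delta_0,\alpha$, and $K$ is large. Let $\xi_k=g_k-\nabla f(x_k)$ for $k<K$. For the analysis, define $m_K$ by taking $\xi_K=0$. Put

$$e_k=m_k-\nabla f(x_k),\qquad G_k^2=\|\nabla f(x_k)\|^2+\|e_k\|^2,$$

$$\Phi_k=\Delta(x_k)+\frac\eta\alpha\|e_k\|^2+2\eta\sum_{k<j\le K}\|\xi_j\|^2.$$

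### B.1 Auxiliary Lemma

**Lemma 2.** *Along every sample path,*

$$\Phi_k-\Phi_{k+1}\ge\frac\eta2\Big[G_k^2+\Big(1-L\eta-\frac{4L^2\eta^2}{\alpha^2}\Big)\|m_k\|^2\Big].$$

*Proof.* Smoothness and polarization give

$$\Delta(x_{k+1})\le\Delta(x_k)-\tfrac\eta2\|\nabla f(x_k)\|^2-\tfrac\eta2(1-L\eta)\|m_k\|^2+\tfrac\eta2\|e_k\|^2.$$

The momentum error obeys

$$e_{k+1}=(1-\alpha)e_k+\alpha\Big[\xi_{k+1}+\tfrac{1-\alpha}\alpha\big(\nabla f(x_k)-\nabla f(x_{k+1})\big)\Big].$$

By convexity of the squared norm,

$$\|e_{k+1}\|^2\le(1-\alpha)\|e_k\|^2+2\alpha\|\xi_{k+1}\|^2+\tfrac{2L^2\eta^2}\alpha\|m_k\|^2.$$

Multiply this by $\eta/\alpha$ and add it to the first inequality. ∎

### B.2 Proof of Theorem 2

Let $\varepsilon=\ell^2/K$ and $Z=2\eta\sum_j\|\xi_j\|^2$. Since $B\ge K^2$, we have $\mathbb EZ=O(1/(\ell K))$. By Markov's inequality, $Z\le\varepsilon$ with probability $1-O(\ell^{-3})$. We work on this event.

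**Containment.** From $\|e_0\|^2\le\|\nabla f(x_0)\|^2+\alpha\|\xi_0\|^2$ we get $\Phi_0\le\Delta_0+O(\eta)+\varepsilon\le2\Delta_0$. By Lemma 2, $\Phi_k$ is nonincreasing. So Assumption 2 applies at every iterate.

**Loss.** Put $Y_k=\Phi_k-\varepsilon$. Using $\frac\eta\alpha\|e_k\|^2\le\Phi_0$ and Cauchy–Schwarz,

$$\mu Y_k\le\|\nabla f(x_k)\|+\mu\sqrt{\eta\Phi_0/\alpha}\,\|e_k\|\le(1+O(1/\ell))\,G_k.\tag{5}$$

While $Y_k>0$, Lemma 2 therefore gives $Y_{k+1}\le Y_k-\eta\mu^2Y_k^2/4$. Taking reciprocals yields $Y_K\le4/(\eta\mu^2K)\le\varepsilon$. Hence $\Delta(x_K)\le2\varepsilon\le e^{-h}\Delta_0$.

**Length.** Let $k_0\le K$ be the first index with $Y_{k_0}\le\varepsilon$. For $k<k_0$, Lemma 2, the AM–GM inequality and (5) give

$$\mu\|x_{k+1}-x_k\|\le(1+O(1/\ell))\,\frac{Y_k-Y_{k+1}}{Y_k}.$$

The fraction is at most $\log(Y_k/Y_{k+1})$ for $k<k_0-1$, and at most 2 for $k=k_0-1$. These steps thus have total length at most $(\ell+O(1))/\mu$.

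For the remaining steps, Lemma 2 gives $\sum_{k\ge k_0}\eta\|m_k\|^2\le4\Phi_{k_0}\le8\varepsilon$. By Cauchy–Schwarz, their total length is at most $\sqrt{8\eta K\varepsilon}=O(\sqrt\ell)$. Altogether,

$$\mu\|x_K-x_0\|\le\ell+O(\sqrt\ell)\le\lambda h.$$

If $M\ge2/\sqrt3$, the loss bound already proves the theorem. Otherwise $\lambda M\le2/\sqrt3$ for large $K$, and Theorem 1 gives $\Delta(\widehat x)\le\Delta_0e^{-A(\lambda M)h}=K^{-A(M)+o(1)}$. ∎

## C ZERO-CHAINS WITH NEARLY CONSTANT GRADIENT NORM

We join $q$ short chains into one that is $q$ times longer, and then iterate. The difficulty is to keep errors in the gradient norm from accumulating. Between two consecutive short chains, the gradient is routed through a spare chain. This happens only when part of the gradient lies on inputs with smaller error, so the spare chain can afford a slightly larger error. After a bounded number of nested spares, the error constraint becomes trivial.

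### C.1 Scalar Building Blocks

Fix a smooth odd function $c$ with $0\le c'\le1$ that equals $t$ on $[-1,1]$ and is constant on $[2,\infty)$. Write $\hat t=t-c(t)$ and $\iota(t)=1-c'(t)$. Both vanish on $[-1,1]$. We have $|c|\le2$, and $|\hat t|\le1$ for $|t|\le2$. These maps act on vectors coordinatewise.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $[-\frac12,\frac12]$ and $\chi=1$ outside $(-1,1)$. The letter $C$ denotes constants that depend only on $c$ and $\chi$.

Given $\delta\in(0,1)$, let $\nu$ be a sufficiently small constant multiple of $\delta$. Since $\int^\infty d\rho/\rho$ diverges, there are $R\ge1/\nu$ and a smooth $\omega:[0,\infty)\to[0,\frac\pi2]$ with

$$\omega=\tfrac\pi2\text{ on }[0,2],\qquad\omega=0\text{ on }[R,\infty),\qquad|\rho\,\omega'(\rho)|\le\nu^2.$$

### C.2 Auxiliary Lemma

The joining function has variables $u=(u_*,u_0,u_1,\dots,u_q)$. Here $u_*$ will be a new coordinate, $u_0$ the value of the spare chain, and $u_1,\dots,u_q$ the values of the short chains.

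**Lemma 3.** *For all large $q$, there are a smooth $F:\mathbb R^{q+2}\to\mathbb R$ with bounded Hessian and a unit vector field $U$ with the following properties. At any point, let $J=\{j:|u_j|>1\}$ and $m=\sum_{j\in J}U_j^2$.*

1. *We have $\partial_jF=U_j$ for $j\notin J$, and $\sum_{j\in J}|(\partial_jF)^2-U_j^2|\le\delta m/12$.*
2. *If $0\notin J$ and $U_0\ne0$, then $m\ge q^{-2}$.*
3. *If $|F|>r:=4R^3q$, then $*\in J$ and $U_*^2\ge1-\delta/8$.*
4. *If $*,0,i,i+1,\dots,q\notin J$ for some $1\le i\le q$, then $U_*=0$ and $U_j=0$ for all $j>i$.*

*Proof.* **Construction.** For $1\le i\le q$, define

$$t_i=\hat u_i/q,\qquad\lambda_i=(1-\chi(t_i))\prod_{1\le j<i}\chi(t_j),\qquad\lambda_0=\sum_{i\ge1}\lambda_i=1-\prod_{j\ge1}\chi(t_j).$$

The vector $(\lambda_1,\dots,\lambda_q)$ is affine in each $\chi(t_j)$ and has $\ell_1$-norm at most 1. So its first and second partial derivatives in the $t_j$ have $\ell_1$-norm at most $C$. Derivatives in $t_j$ vanish unless $|t_j|\le1$.

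Let $\rho_0=\|(\hat u_*,\hat u_0)\|$ and $\rho_i=\|(\hat u_0,\hat u_i)\|$. Define the angles

$$\beta_0=\lambda_0\,\omega(\rho_0/R),\qquad\beta_i=\lambda_i\,\omega(\rho_i).$$

Take $q>2R$. On the support of $\beta_i$, $i\ge1$, we have $|t_i|<\frac12$, and so $\lambda_j=0$ nearby for $j>i$. Thus $\beta_1,\dots,\beta_q$ have disjoint supports, and

$$N=\cos\beta_0\,e_*+\sin\beta_0\Big(\cos\big(\textstyle\sum_{i\ge1}\beta_i\big)\,e_0+\sum_{i\ge1}\sin\beta_i\,e_i\Big)$$

is a unit vector. Its entries are nonnegative, and at most three are nonzero. Let

$$P=\nu R^2\Big[c\big(\tfrac{\hat u_*}{R^2}\big)+c\big(\tfrac{\hat u_0}{R^2}\big)+\sum_{i\ge1}\lambda_i\,c\big(\tfrac{\hat u_i}{R^2}\big)\Big]+R^3\sum_{i\ge1}c(t_i).$$

Write $\iota_j=\iota(u_j)$. The derivative of the last sum dominates the terms that come from differentiating the $\lambda_i$. Hence

$$\begin{aligned}\partial_jP&\ge\iota_j\,\nu\,\mathbf 1\{|\hat u_j|\le R^2\}&&(j=*,0),\\ \partial_jP&\ge\iota_j\Big[\nu\lambda_j\mathbf 1\{|\hat u_j|\le R^2\}+\frac{R^3}{2q}\mathbf 1\{|t_j|\le1\}\Big]&&(j\ge1).\end{aligned}\tag{6}$$

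In $\nabla P$, $\nabla^2P$ and the Jacobian $DN$, the terms in which a derivative falls on some $t_j$ have total norm at most $CR^3q^{-1/2}$. The other terms have norm at most $C\nu$. So for large $q$,

$$\|\nabla P\|+\|\nabla^2P\|+\|DN\|\le C\nu.\tag{7}$$

Let $a=a(u)$ be the positive root of $\|\nabla P+aN\|=1$. It is smooth, and $|a-1|\le C\nu\le\frac12$. Define

$$U=\nabla P+aN,\qquad v=\hat u+a\,c(u),\qquad F=P+\langle N,v\rangle.$$

The function $F-\hat u_*$ has bounded derivatives of all orders, because each $\hat u_j$ is bounded on the support of $(N-e_*)_j$. In particular, $F$ has bounded Hessian.

**Property 1.** Differentiating gives $\partial_jF=U_j+E_j$, where

$$E_j=(1-a)\iota_jN_j+\langle\partial_jN,v\rangle+\langle N,c(u)\rangle\,\partial_ja.\tag{8}$$

The functions $P$, $N$ and $a$ do not depend on $u_j$ while $|u_j|\le1$. So $E_j=0$ and $\partial_jP=0$ for $j\notin J$. Since $0\le\partial_jP\le U_j$, we also have $\|\nabla P\|\le\sqrt m$. We show that each of the three terms in (8) has norm at most $C\nu\sqrt m$.

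For the first term, use $N_j\le2U_j$.

For the second, we have $|\langle\partial N/\partial\beta_0,v\rangle|\le C(\rho_0+R)$. On the support of $\beta_i$, $i\ge1$, we have $|\langle\partial N/\partial\beta_i,v\rangle|\le C(\rho_i+1)$. A derivative $\partial_j$ can act in three ways.

- On $\omega(\rho_0/R)$. This requires $j\in\{*,0\}$ and $2R\le\rho_0\le R^2$, and contributes at most $C\nu^2\iota_j$.
- On $\omega(\rho_i)$. This requires $j\in\{0,i\}$ and $2\le\rho_i\le R$, and contributes at most $C\nu^2\lambda_i\iota_j$.
- On $\lambda_0$ or $\lambda_i$. This requires $j\ge1$ and $|t_j|\le1$, and contributes at most $CR^2\iota_j/q$.

By (6) and $R\ge1/\nu$, each contribution is at most $C\nu\,\partial_jP$.

For the third term, differentiate $\|U\|^2=1$ and use $(DN)^\top N=0$:

$$\langle N,U\rangle\nabla a=-\nabla^2P\,U-a(DN)^\top\nabla P.$$

Here $\langle N,U\rangle\ge a\ge\frac12$, and the columns of $\nabla^2P$ outside $J$ vanish. So (7) gives $\|\nabla a\|\le C\nu\sqrt m$. Also $|\langle N,c(u)\rangle|\le4$.

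Hence $\|E\|\le C\nu\sqrt m$, and Property 1 follows from the choice of $\nu$.

**Property 2.** Here $N_0\ne0$, so $\lambda_0>0$. Let $i$ be the first index with $|t_i|<1$. If $|u_i|\le2$, then $\lambda_i=1$ and $\rho_i\le1$. This gives $\beta_i=\pi/2$ and $N_0=0$, a contradiction. Thus $|u_i|>2$, and (6) gives $U_i\ge R^3/(2q)\ge1/q$.

**Property 3.** The definitions give $|F|\le|\hat u_*|+3R^3q$. If $|F|>r$, then $|\hat u_*|>R^2$. Hence $N=e_*$ and $U_*\ge a\ge1-C\nu$.

**Property 4.** Here $t_i=0$ and $\rho_0=0$. So $\beta_0=\pi/2$ and $\lambda_j=0$ for $j>i$. The stated entries of both $N$ and $\nabla P$ therefore vanish. ∎

### C.3 Proof of Theorem 4

Fix $q$ large enough that Lemma 3 applies and $3r\le q^{1+\delta}$. Say that $H$ has *tolerance* $\tau$ if $|\|\nabla H\|^2-1|$ is at most $\tau$ everywhere, and at most $\delta/2$ wherever $|H|>1$. Let

$$\tau_k=\delta+\frac{k\delta}{4q^2},$$

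and let $k_1$ be the first index with $\tau_{k_1}\ge1$. For $l\ge0$ and $0\le k\le k_1$, we construct a $q^l$-chain $H_{l,k}$ with tolerance $\tau_k$. The induction is on $l+k_1-k$.

**Base cases.** For $l=0$, take $H(z)=z$ on $\mathbb R$. For $l>0$ and $k=k_1$, take $H(z)=\hat z$, with $S_t=\{0\}$ for all $t<q^l$.

**Inductive step.** On disjoint sets of variables, define

$$G=F\big(z,\ H_{l,k+1}(y^0),\ H_{l-1,k}(y^1),\dots,H_{l-1,k}(y^q)\big),\qquad H_{l,k}(\cdot)=G(r\,\cdot)/r.$$

Let $s_j\le3$ be the squared gradient norm of the $j$-th argument of $F$, so that $s_*=1$. Then $\|\nabla G\|^2=\sum_j(\partial_jF)^2s_j$. By Property 1,

$$\big|\|\nabla G\|^2-1\big|\le\sum_jU_j^2|s_j-1|+\frac{\delta m}4.\tag{9}$$

The right side is at most

$$\tau_k(1-m)+\frac{\delta}{4q^2}\mathbf 1\{0\notin J,\ U_0\ne0\}+\frac{\delta m}2+\frac{\delta m}4.$$

By Property 2 and $\tau_k\ge\delta$, this is at most $\tau_k$. If $|G|>r$, Property 3 bounds (9) by $2\cdot\delta/8+\delta/4=\delta/2$. So $H_{l,k}$ has tolerance $\tau_k$.

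To check the chain property, let $n'=q^{l-1}$. Write $t<qn'$ as $t=(i-1)n'+t'$ with $0\le t'<n'$. Define $S_t$ by the following conditions:

- $z=0$, and $y^j=0$ for $j>i$;
- $y^0$ lies in the $t$-th subspace of its chain;
- $y^i$ lies in the $t'$-th subspace of its chain.

On $S_t$ we have $*,0,i,\dots,q\notin J$. Property 3 gives $|G|\le r$, and Properties 1 and 4 give $\nabla G\in S_{t+1}$.

**Curvature.** Let $\kappa_{l,k}=\sup\|\nabla^2H_{l,k}\|$. The inputs of $F$ use disjoint variables and $|\partial_jF|\le2$, so

$$\kappa_{l,k}\le r\big(3\sup\|\nabla^2F\|+2\max\{\kappa_{l-1,k},\kappa_{l,k+1}\}\big).$$

By induction, $\kappa_{l,k}\le C_\delta(3r)^{l+k_1-k}$ with $C_\delta$ independent of $l$ and $k$. Since $k_1$ does not depend on $l$, we get $\kappa_{l,0}=O(q^{(1+\delta)l})$. Taking $l=\lceil\log_qn\rceil$ gives an $n$-chain $H'$ with tolerance $\delta$ and Hessian $O(n^{1+\delta})$.

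**Final twist.** Let $V(u,z)=u\sin\omega(\rho)+z\cos\omega(\rho)$, where $\rho=\|(u,z)\|$. Then $|\|\nabla V\|-1|\le\nu^2$ and $|V|\le\rho$. Moreover $V=u$ for $\rho\le2$, and $V=z$ for $\rho\ge R$. Define

$$H(y,z)=V\big(H'(Ry),Rz\big)/R,$$

and include the new coordinate $z$ only in $S_n$. This is an $n$-chain, and it equals $z$ near every point where $|H|>1$. For large $n$ it satisfies the theorem with $2\delta$ in place of $\delta$. Since $\delta$ was arbitrary, the proof is complete. ∎

## D LOWER BOUND FOR STOCHASTIC METHODS

Fix $M_0=\sec\vartheta$ with $1<M_0<\min\{M,2/\sqrt3\}$. Write $A_0=A(M_0)$, and define $\phi^\star$ and $S$ by (3) with this $\vartheta$.

### D.1 The Spiral Landscape

**Lemma 4.** *For every small $\epsilon>0$, there is a smooth $\bar w:\mathbb R^2\to\mathbb R$ with bounded Hessian such that:*

1. *$\|\nabla\bar w\|\le M_0$ everywhere, and $\|\nabla\bar w\|\ge1-\epsilon$ wherever $\bar w\ge\epsilon$;*
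2. *$\bar w(p)=p_1+p_2\tan\vartheta$ near the segment $[\epsilon,1-\epsilon]\times\{0\}$;*
3. *$|\bar w(p_1,0)-(p_1)_+|\le\epsilon/2$ for $p_1\le1$, and $1-\epsilon\le\bar w(p_1,0)\le A_0+\epsilon$ for $p_1\ge1$.*

*Proof.* Let $e(\phi)=(\cos\phi,\sin\phi)$. For $s\in\mathbb R$, let $\bar s$ be the nearest point of $[2,S]$, and put

$$\phi(s)=\vartheta+\tan\vartheta\,\log(\bar s/2)\in[\vartheta,\phi^\star].$$

Define a curve by $\Gamma(1)=(1,0)$ and $\Gamma'(s)=e(\phi(s)+\vartheta)$. It is the graph of an increasing function on $\mathbb R$. Differentiating, and comparing at $s=1$, shows that

$$\Gamma(s)=s\cos\vartheta\;e(\phi(s))+(s-\bar s)\sin\vartheta\;e(\phi(s)+\tfrac\pi2).\tag{10}$$

Thus $\Gamma$ is an arc of a logarithmic spiral, extended by its two tangent half-lines.

**Above the curve.** On and above $\Gamma$, set

$$w(p)=\Big(\max_{\vartheta\le\phi\le\phi^\star}M_0\langle p,e(\phi)\rangle\Big)_+.$$

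By (10), $w(\Gamma(s))=s_+$, and the maximizer is $\phi(s)$ when $s>0$. Where $w>0$, the gradient is $M_0e(\phi)$, with $\phi$ the polar angle of $p$ clipped to $[\vartheta,\phi^\star]$.

**Below the curve.** We claim that each point below $\Gamma$ has a unique representation

$$p=\Gamma(s)-\rho\,e(\phi(s)+2\vartheta),\qquad\rho\ge0.$$

For existence, let $s$ increase from the parameter of the point of $\Gamma$ directly above $p$. The angle of $\Gamma(s)-p$ moves continuously from $\pi/2$ to the limit $\pi/2-\vartheta$. Meanwhile $\phi(s)+2\vartheta$ is at most $\pi/2$ and eventually equals $\pi/2$. So the two angles agree for some $s$.

For uniqueness, let $p$ and $p'$ have parameters $s<s'$. Then

$$\det\big(p'-p,\ e(\phi(s')+2\vartheta)\big)=\int_s^{s'}\sin\big(\phi(s')-\phi(t)+\vartheta\big)\,dt+\rho\sin\big(\phi(s')-\phi(s)\big)\ge(s'-s)\sin\vartheta.$$

This also shows that $s$ is a Lipschitz function of $p$, up to and including $\Gamma$.

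Set $w(p)=(s-M_0\rho)_+$, which agrees with the earlier definition on $\Gamma$. Where it is positive,

$$w(p)=s+M_0\langle p-\Gamma(s),e(\phi(s)+2\vartheta)\rangle.$$

The partial derivative of this expression in $s$ is $1-M_0\cos\vartheta=0$. Hence $\nabla w=M_0e(\phi(s)+2\vartheta)$.

**On the axis.** We have $w(p_1,0)=(p_1)_+$ for $p_1\le1$, and $w=p_1+p_2\tan\vartheta$ near $(0,1)\times\{0\}$. For $p_1\ge1$, the function $w(p_1,0)$ is nondecreasing, because $\phi+2\vartheta\le\pi/2$. For $p_1\ge\Gamma_1(S)$, it equals $S-M_0\Gamma_2(S)=A_0$.

**Smoothing.** The function $w$ is $M_0$-Lipschitz. Let $\bar w$ be its convolution with a radial mollifier of small radius. Properties 2 and 3, the Hessian bound and the upper gradient bound follow at once.

For the lower gradient bound, note that within $\{w\ge\epsilon/2\}$ the gradient of $w$ is uniformly continuous on each side of $\Gamma$. On a small disc that misses $\Gamma$, it is close to a single vector of norm $M_0$. On a small disc containing $\Gamma(s)$, it is almost everywhere close to $M_0e(\phi(s))$ or to $M_0e(\phi(s)+2\vartheta)$. Both vectors have inner product 1 with $e(\phi(s)+\vartheta)$. In either case, the average has norm at least $1-\epsilon$ once the radius is small enough. ∎

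### D.2 Proof of Theorem 3

Fix a small $\epsilon>0$ and let $\bar K\to\infty$. Take $H$ from Theorem 4 with $\delta=\epsilon$ and $n=\lceil\bar K^{1+\epsilon}\rceil$, so that $\|\nabla^2H\|\le\bar K^{1+3\epsilon}$. Define $h$ by

$$(1-5\epsilon)h=(1+3\epsilon)\log\bar K.$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1-2\epsilon]$ and to 0 on $[1-\epsilon,\infty)$. For $x=(x^1,y)$, with $c$ as in Section C.1, put

$$p_1=2\epsilon+\frac{x^1}h,\qquad p_2=\frac{H(y)-\psi(p_1)\,c(H(y))}h,\qquad W(x)=(1+3\epsilon)\,h\,\big(\bar w(p)-2\epsilon\big).$$

Fix a smooth nonincreasing $\Theta$ that equals $e^{-t}$ for $t\ge-1$ and is constant for $t\le-2$. The hard instance is

$$f(x)=\Delta_0\,\Theta(W(\mu x)).$$

Below, $W$ and $H$ are evaluated at the rescaled point. We have $W(0)=0$ and $\sup W=\infty$. So $f^\star=0$, and the initial gap is $\Delta_0$.

**Assumption 2.** It suffices to show that $1\le\|\nabla W\|\le M$ on $\{W\ge-1\}$. On this set $\bar w(p)\ge2\epsilon-1/h$, and

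$$\frac{\nabla W}{1+3\epsilon}=\Big(\partial_1\bar w+O(1/h),\ \ \partial_2\bar w\,\big(1-\psi\,c'(H)\big)\nabla H\Big).$$

The factor $1-\psi c'(H)$ lies in $[0,1]$, and it differs from 1 only if $|H|<2$ and $p_1<1-\epsilon$. In that case $|p_2|\le2/h$. Property 3 of Lemma 4 then forces $p_1\ge\epsilon$, and Property 2 gives $\partial_1\bar w=1$. Otherwise Property 1 applies. In both cases,

$$(1-\epsilon)^2-o(1)\le\frac{\|\nabla W\|}{1+3\epsilon}\le(1+\epsilon)M_0+o(1).$$

For small $\epsilon$, this gives $1\le\|\nabla W\|\le M$.

**The region $|H|\le1$.** Regard $W$ as a function of $(x^1,H)$. If $p_1\le1-2\epsilon$, then $\partial_HW=0$ in this region. If $p_1>1-2\epsilon$, Property 3 gives $\bar w(p)\ge1-3\epsilon$, and so $W\ge(1-5\epsilon)h$. Property 3 also bounds $W$ from above. Thus, whenever $|H|\le1$,

$$|\Theta'(W)\,\partial_HW|\le2\bar K^{-1-3\epsilon}\qquad\text{and}\qquad W\le(1+3\epsilon)A_0h.\tag{11}$$

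**Assumption 1.** For large $h$, the first and second derivatives of $W$ in $(x^1,H)$ are bounded by absolute constants. So are $\Theta'$, $\Theta''$ and $\nabla H$. The only other term in the Hessian of $\Theta(W)$ is $\Theta'(W)\,\partial_HW\,\nabla^2H$. It vanishes where $|H|>1$, and by (11) it has norm at most 2 elsewhere. Hence $\|\nabla^2f\|\le C_0\mu^2\Delta_0\le L$ for an absolute constant $C_0$.

**The oracle.** Where $|H|>1$, the oracle returns $\nabla f$. Where $|H|\le1$, (11) gives $\|\nabla_yf\|\le G:=4\mu\Delta_0/\bar K$. There the oracle returns

$$\Big(\partial_1f,\ \frac\zeta\varpi\nabla_yf\Big),\qquad\zeta\sim\mathrm{Bernoulli}(\varpi),\qquad\varpi=\frac{G^2}{G^2+\sigma_\star^2/B},$$

with a fresh $\zeta$ drawn at every call. This estimate is unbiased, and its variance is at most $G^2(1-\varpi)/\varpi=\sigma_\star^2/B$.

**Progress.** Call a draw $\zeta=1$ a success. By induction and Definition 5.1, after $t<n$ successes the $y$-parts of all answers lie in $S_t$. For a zero-respecting method, so does the $y$-part of the next query or of the output. The expected number of successes is

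$$K\varpi\le\min\{K,\ KBG^2/\sigma_\star^2\}=O(\bar K).$$

By Markov's inequality, fewer than $n$ successes occur with probability $1-O(\bar K^{-\epsilon})$. On that event the output has $|H|\le1$, and (11) gives

$$\Delta(\widehat x)\ge\Delta_0\,\bar K^{-A_0(1+3\epsilon)^2/(1-5\epsilon)}.$$

Choose $M_0$ close to $\min\{M,2/\sqrt3\}$ and then $\epsilon$ small. By continuity of $A$, we then have $A_0(1+3\epsilon)^2/(1-5\epsilon)<a$, which proves the theorem. ∎
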